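# The Price of an Arbitrary Unknown Variance Profile in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the regression model

$$y_i=f(t_i)+\sigma_i z_i$$

with equally spaced $t_i$, independent standard normal $z_i$, and unknown $\sigma_i\ge 0$ subject to no bounds and no smoothness. We ask whether one estimator can match, for each profile $\sigma$, the minimax integrated squared error of a statistician who is told $\sigma$. The function $f$ ranges over a ball of $B^s_{p,q}$ with $s>1/p$.

Suppose that every valley of the profile is at least three observations wide. For a known ball with $p,q\ge2$, we match the known-variance risk up to a constant. No constant is possible if valleys of width two are allowed, or if $p<2$. If the ball is also unknown, with smoothness below a fixed order and radius between $1/n$ and a constant times $n$, a shrinkage estimator loses a factor of order at most $(\log n/\log\log n)^{2s}$, for all $p,q\ge1$. For $p,q\ge2$ this order is exact.

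**Key Words and Phrases:** Adaptive Estimation; Besov Ball; Heteroscedasticity; Minimax Risk; Neyman–Scott Problem; Shrinkage.

## 1 Introduction

Let the data be

$$y_i=f(t_i)+\sigma_iz_i,\qquad i=1,\dots,n, \tag{1}$$

where $t_i=(i-1)/n$, $n\ge4$ is a power of two, and the $z_i$ are independent $N(0,1)$. We call $\sigma\in[0,\infty)^n$ the *profile*. For a Besov ball $F$, put

$$R(\hat f,F,\sigma)=\sup_{f\in F}E\int_0^1(\hat f-f)^2,\qquad R^*(F,\sigma)=\inf_{\hat f}R(\hat f,F,\sigma). \tag{2}$$

Thus $R^*$ is the risk of an oracle who knows the ball and every variance.

Gao (1997) carried the wavelet shrinkage method of Donoho and Johnstone (1994) over to this model, using the discrete analogue of (2). With known variances bounded above and below, the method keeps its near-optimal rate. For unknown variances, Gao proposed plugging in a running median absolute deviation.

The question behind that paper is how much is lost by not knowing the variances. When they lie between two constants, knowing them changes the minimax risk by at most a constant. The question becomes substantial when they range over orders of magnitude, as they do in Gao's examples.

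Efromovich and Pinsker (1996) give sharp asymptotics over Sobolev balls for a fixed, regular variance function. Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014) let the local information degenerate, but through the design, which is observed. The shape-constrained bounds in Baraud (2026) allow arbitrary variances but depend on their average. We know of no earlier comparison with $R^*(F,\sigma)$ that is uniform over rough, unbounded profiles.

We show that the answer is governed by the width of the valleys of $\sigma$. Call a set $B$ of $m$ consecutive indices a *block*, and define

$$\sigma^{(m)}_i=\min_{B\ni i}\ \max_{l\in B}\sigma_l,\qquad \mathcal S_m=\{\sigma:\sigma^{(m)}=\sigma\}.$$

Passing to $\sigma^{(m)}$ fills in the valleys narrower than $m$ points and changes nothing else. A profile in $\mathcal S_3$ may jump to an arbitrary new value after every third observation, so it cannot in general be estimated consistently. The *price* of not knowing the profile is

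$$\Pi_m=\inf_{\hat f}\ \sup_{\sigma\in\mathcal S_m}\frac{R(\hat f,F,\sigma)}{R^*(F,\sigma)}.$$

For $s>1/p$ we obtain two main results.

* For $q\ge2$, the price is bounded in $n$ **if and only if $m\ge3$ and $p\ge2$**.
* For $p,q\ge2$ and fixed $m\ge3$, adapting to the ball as well, over the range specified in Theorem 3, costs a factor of **exact order $(\log n/\log\log n)^{2s}$**. The upper bound holds for all $p,q\ge1$.

Both upper bounds hold for every profile if the benchmark is taken to be $R^*(F,\sigma^{(3)})$.

Section 2 evaluates the oracle's risk. Section 3 gives the estimators and the bounds for unknown variances. Section 4 lists what remains open, and Section 5 contains the proofs.

## 2 Estimation with Known Variances

### 2.1 Besov Balls

Fix an integer $r$, and let $1\le p,q\le\infty$ and $1/p<s<r$. "Polynomial" always means one of degree less than $r$. The letters $I,J$ denote half-open dyadic subintervals of $[0,1)$. Write $\|g\|_J=\sup_J|g|$, and let $b_J(f)=\min_P\|f-P\|_J$, the minimum being over polynomials. For nonnegative sequences $a=(a_J)$ put

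$$\|a\|_*=\Big\|\Big(2^{j(s-1/p)}\big\|(a_J)_{|J|=2^{-j}}\big\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q},\qquad \|a\|_w^2=\sum_J|J|a_J^2,$$

and let $\Theta=\{a:\|a\|_*\le L\}$.

Let $F$ be the ball of radius $L$ in $B^s_{p,q}[0,1]$, normed by the coefficients in a $C^r$ wavelet basis of Cohen, Daubechies and Vial (1993). Constants $c,C$ may depend on $s,p,q,r$ and the basis, but never on $n$, $L$ or $\sigma$. We use three standard properties.

**(B1)** $F$ is compact in $C[0,1]$.

**(B2)** Every $f\in F$ has $\|f\|_\infty\le C_0L$ and $\|b(f)\|_*\le C_0L$.

**(B3)** There is a nonzero $\psi$ supported in $(0,1)$, with $|\psi|\le1$, whose copies $\psi_J(x)=\psi((x-\inf J)/|J|)$ are orthogonal and satisfy $\sum_J\pm a_J\psi_J\in F$ for all $a\in\Theta$.

For (B3), take a small multiple of an interior wavelet. For (B2), normalize the wavelets in the supremum norm, and let $\beta_{l,J}$ be the largest absolute coefficient at level $l$ whose wavelet meets $J$. For $|J|=2^{-j}$, Taylor's theorem gives $b_J\le C\sum_l\min(1,2^{(l-j)r})\beta_{l,J}$. Young's inequality then applies because $1/p<s<r$.

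Let $2^{k_0}$ be the smallest power of two that is at least $4r^2$. The *pieces* of $J$ are its $2^{k_0}$ equal parts. By Markov's inequality for derivatives, each polynomial $P$ satisfies

$$|P|\ge\tfrac12\|P\|_J,\ \text{with constant sign, on some piece of }J. \tag{3}$$

### 2.2 Global Risk of the Oracle

With the convention $1/0=\infty$, define

$$\mu(J)=\sum_{t_i\in J}\sigma_i^{-2},\qquad \Phi(d)=\sup_{a\in\Theta}\|a\wedge d\|_w,\qquad \rho(\sigma)=\Phi(\mu^{-1/2})^2 .$$

The sequence $d$ may have infinite entries. We also need

$$N_J(\eta)=\min_{I\text{ a piece of }J}\ \sum_{t_i\in I}\min(1,\eta^2/\sigma_i^2),\qquad \delta_J(\lambda)=\inf\{\eta>0:N_J(\eta)\ge\lambda\},$$

where $\inf\emptyset=\infty$ and $N_J(0)=0$. Thus $\delta_J(\lambda)$ is the accuracy at which every piece holds $\lambda$ effective observations. A bar, as in $\bar N$, $\bar\delta$, $\bar\rho$, means that $\sigma^{(m)}$ replaces $\sigma$.

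**Lemma 1** *For every profile $\sigma$:*

*(a) $cL^2n^{-2s-1}\le\rho(\sigma)\le\Phi(\delta(1))^2$.*

*(b) $\Phi(\lambda^s\delta(\lambda))^2\le C\lambda^{2s}\rho(\sigma)$ for all $\lambda\ge1$.*

*(c) If $A\ge1$ and $\sigma_i^{(m)}\le A\sigma_i$ for all but $k$ indices, then $\bar\rho\le CA^2(1+k)^{2s}\rho(\sigma)$.*

**Theorem 1** *For every profile, $R^*(F,\sigma)\ge c\rho(\sigma)$. If $p,q\ge2$, then also $R^*(F,\sigma)\le C\rho(\sigma)$.*

This is a version of the hardest-hyperrectangle principle of Donoho, Liu and MacGibbon (1990).

### 2.3 Examples

**Example 1:** If $\sigma$ consists of $k$ monotone runs, then $\sigma^{(3)}_i=\sigma_i$ for all but $2k$ indices. Lemma 1(c) applies whatever zeros, jumps or large values occur. Gao's two variance curves have $k\le4$.

**Example 2:** Let $\sigma$ alternate between three values equal to $1$ and three equal to $n$, and let $L=1$ and $p,q\ge2$. Every empirical Haar coefficient spanning eight or more points has variance of order $n^2$ and mean $O(\sqrt n)$. Yet $\rho(\sigma)\asymp n^{-2s/(2s+1)}$. A wavelet coefficient averages the variances, whereas the oracle averages their reciprocals.

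## 3 Estimation with Unknown Variances

The closest earlier work concerns a constant mean. For groups of $m$ replicates, each with its own unknown variance, the estimating equation of Bartlett (1936) and Neyman and Scott (1948) carries a factor $m-2$. Without replicates, Chierichetti et al. (2014) showed that unknown variances can cost a power of $n$. Han, Shetty and Shkrob (2026) instead compete, up to logarithms, with a benchmark based on the empirical distribution of the variances. Compton and Valiant (2024) showed that for two-dimensional isotropic observations, the known-variance rate with the best observation omitted is attainable up to logarithms.

In our problem neither the mean nor the variance is constant within a block. We also seek a constant factor in expected loss.

### 3.1 The Procedure

Let $m\in\{2,3\}$. Put $\Lambda=1$ if $m=3$ and $\Lambda=\log n$ if $m=2$. The procedure rests on the following inequality, in which $|\cdot|$ is the Euclidean norm.

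**Lemma 2** *There are absolute constants $\gamma_0,c>0$ and $D_0\ge32$ with the following property. Let $X\in\mathbb R^m$ have independent centered normal coordinates, with largest standard deviation $\tau$. Suppose that $\Delta\ge D_0\eta>0$, $|w_i|\le2\eta$ and $\Delta/4\le|v_i|\le2\Delta$ for all $i$. Then, with $\gamma=\gamma_0/\Lambda$,*

$$E\left(\frac{\eta\vee|X+w|}{|X+v|}\right)^{\gamma}\le e^{1/n}\,(\Delta/\eta)^{-c\min(1,\eta^2/\tau^2)/\Lambda}.$$

Fix a bound $U\ge\|f\|_\infty$, a margin $\theta\ge1$, and an interval $J$ with $|J|\ge1/n$. Let $\zeta$ range over the grid $U,U/2,\dots,\zeta_0$, where $\zeta_0=Un^{-2r-3}$. For each $\zeta$, let $P$ range over a maximal $\zeta$-separated subset of the polynomials with $\|P\|_J\le2U$. Separation is always measured in $\|\cdot\|_J$.

A *candidate* is a quadruple $h=(P,\zeta,Q,\eta)$ of one of two kinds.

* A *plain* candidate has $Q=P$ and $\eta=\zeta$.
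* For *refined* candidates, cut $J$ into $K$ equal cells, where $K$ is the smallest power of two that is at least $\sqrt{\log n}$. Take $\eta=\zeta/\kappa$ with $\kappa\in\{1,2,4,\dots,K\}$. Let $Q$ range over a maximal $\eta$-separated subset of the functions that are polynomial on each cell and satisfy $\|Q-P\|_J\le3\zeta$.

The estimate is computed from candidates of one kind, in three steps.

**[1]** Call $h$ and $h'$ *rivals* if $\Delta=\|P-P'\|_J\ge D_0\max(\zeta,\zeta')$. For rivals, let $I$ be the first piece on which $|P-P'|\ge\Delta/2$. Measure the evidence for $h'$ against $h$ by

$$T(h,h')=\Big(\frac{\zeta'}{\zeta}\Big)^{r+1}\prod_{B}\left(\frac{\eta\vee|y_B-Q_B|}{\eta'\vee|y_B-Q'_B|}\right)^{\gamma/m}.$$

The product runs over all blocks, overlapping ones included, whose design points lie in $I$, and $Q_B=(Q(t_i))_{i\in B}$. Note that $T(h,h')T(h',h)=1$.

**[2]** Let $D(h)$ be the maximum of $D_0\zeta$ and the distances $\|P-P'\|_J$ to all rivals with $T(h,h')\ge1/\theta$. Choose $\hat h$ minimizing $D$. Write $\hat P_J$ for its first component, and put $\hat D_J=D(\hat h)$.

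**[3]** Combine the intervals in one of two ways.

*Known ball.* Use plain candidates, $U=C_0L$ and $\theta=1$. With $A=2D_0+4$, put

$$d_J(g)=\big(\|\hat P_J-g\|_J-Ab_J(g)\big)_+,\qquad d_J(g)=\infty\ \text{ if }|J|<1/n. \tag{4}$$

Let $\hat f_m$ minimize $\Phi(d(g))$ over $g\in F$.

*Unknown ball.* Use refined candidates, $m=3$, $U=n$ and $\theta=n^{2r^2+7r+10}$. Start from $g_{-1}=0$. For $j=0,\dots,\log_2n$ and $x\in J$ with $|J|=2^{-j}$, put

$$g_j(x)=g_{j-1}(x)+\operatorname{soft}_{\hat D_J}\big(\hat P_J(x)-g_{j-1}(x)\big),$$

where $\operatorname{soft}_D(u)=\operatorname{sgn}(u)(|u|-D)_+$. Let $\tilde f=g_{\log_2n}$. Apart from the data, this estimate depends only on $n$ and $r$.

**Remark 1:** Step [2] follows the construction of estimators from tests in Birgé (2006). Step [3] draws on the interval-wise fitting of Nemirovski (2000) and on the spatial adaptation of Lepski, Mammen and Spokoiny (1997).

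### 3.2 Upper Bounds

**Theorem 2** *Let $p,q\ge2$. For every profile $\sigma\in[0,\infty)^n$,*

$$R(\hat f_3,F,\sigma)\le C\,R^*(F,\sigma^{(3)}),\qquad R(\hat f_2,F,\sigma)\le C(\log n)^{2s}R^*(F,\sigma^{(2)}).$$

**Theorem 3** *Let $\sigma\in[0,\infty)^n$ be arbitrary.*

*(a) If $\|f\|_\infty\le n$, then with probability at least $1-Cn^{-2r-5}$,*

$$\|\tilde f-f\|_J\le C\big\{b_J(f)+\bar\delta_J(C\log n)+n^{-2r-2}\big\}\quad\text{for all }J.$$

*Here $C$ depends only on $r$.*

*(b) For every ball $F$ with $1\le p,q\le\infty$, $1/p<s<r$ and $1/n\le L\le n/C_0$,*

$$R(\tilde f,F,\sigma)\le C\Big(\frac{\log n}{\log\log n}\Big)^{2s}R^*(F,\sigma^{(3)}).$$

**Remark 2:** The proofs give these risk bounds with $\rho(\sigma^{(m)})$ in place of $R^*(F,\sigma^{(m)})$. By Lemma 1(c) and Theorem 1, they therefore hold with $R^*(F,\sigma)$ itself for a profile with $k$ monotone runs, at the cost of a factor $Ck^{2s}$. They also hold with $R^*(F,\sigma)$ when the ratios of neighboring $\sigma_i$ are bounded, with a constant depending on that bound.

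**Remark 3:** If $L=1$ and all $\sigma_i\le1$, part (a) gives the usual rate $(\log n/n)^{2s/(2s+1)}$; see Section 5.5. No lower bound on the variances is needed, and no consistent estimate of them.

### 3.3 Lower Bounds

**Theorem 4** *Let $L=1$.*

*(a) If $p,q\ge2$, then $\Pi_2\ge c(\log n)^{2s/(2s+1)}$ and $\Pi_1\ge cn^{s/(6s+3)}$ for large $n$.*

*(b) If $p<2$, then $\Pi_m\to\infty$ as $n\to\infty$, for every fixed $m$.*

*(c) Let $p,q\ge2$ and fix $m$. Let $F_1$ be the unit ball of $B^{s_1}_{p,q}$, where $s<s_1<r$, and put $\beta=s(s_1-s)/(2s+1)$. Suppose that $n$ is large and that $R(\hat f,F_1,\sigma)\le n^\beta R^*(F_1,\sigma)$ for all $\sigma\in\mathcal S_m$. Then some $\sigma\in\mathcal S_m$ has*

$$R(\hat f,F,\sigma)\ge c\Big(\frac{\log n}{\log\log n}\Big)^{2s}R^*(F,\sigma),$$

*where $c$ may also depend on $m$ and $s_1$.*

By scaling, $\Pi_m$ does not depend on $L$. The bound on $\Pi_1$ is the regression counterpart of the gap found by Chierichetti et al. (2014), and is included for comparison.

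## 4 Conclusions and Discussions

Matching the known-variance risk does not require estimating the variance function. For a known ball with $p,q\ge2$, valleys of width one, two and three give a polynomial, a logarithmic and a bounded loss, respectively. If the ball is also unknown, a loss of order $(\log n/\log\log n)^{2s}$ is unavoidable for every fixed width, and is attained from width three on.

We have not determined the exact growth of $\Pi_1$ or $\Pi_2$, or that of $\Pi_3$ when $p<2$. We also do not know whether $\Pi_3$ is bounded when $q<2\le p$. Theorem 3 bounds $\Pi_3$ by a power of $\log n$ in these last two cases. Finally, the estimators are theoretical constructions, and a fast algorithm with the same guarantees would be valuable.

## 5 Technical Details

The functional $\Phi$ is increasing and subadditive, and $\Phi(d)\le\|d\|_w$. For $A\ge1$ we have $\Phi(Ad)\le A\Phi(d)$, and $\|a\wedge d\|_w\le A\Phi(d)$ whenever $\|a\|_*\le AL$. If $L=1$, $a\in\Theta$ and $p_0=\min(p,2)$, then at each level

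$$\sum_{|J|=t}|J|(a_J\wedge x)^2\le\min\{x^2,\ x^{2-p_0}t^{sp_0},\ t^{2s+1-2/p_0}\}. \tag{5}$$

### 5.1 Proof of Lemma 1

(a) The interval $J=[1/(2n),1/n)$ contains no design point. The sequence with the single entry $a_J=L|J|^{s-1/p}$ gives the lower bound. For each piece $I$ of any $J$ we have $N_J(\eta)\le\eta^2\mu(I)$. Hence

$$\mu(J)^{-1/2}\le\mu(I)^{-1/2}\le\delta_J(1), \tag{6}$$

which gives the upper bound.

(b) Fix $a\in\Theta$ and put $\eta_J=\frac12\min(\lambda^{-s}a_J,\delta_J(\lambda))$. If $\eta_J>0$, some piece of $J$ has $\sum\min(1,\eta_J^2/\sigma_i^2)<\lambda$. Cut that piece into $2^k$ equal parts, where $2\lambda\le2^k<4\lambda$.

On at least half of these parts $I$ the sum is less than one. Each of its terms is then less than one, so $\eta_J^2\mu(I)<1$. Set $a'_I=2^{-(k_0+2)s}\eta_J$ on these parts, and $a'_I=0$ elsewhere. This is unambiguous, since $J$ is the ancestor of $I$ exactly $k+k_0$ levels up.

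Each $J$ produces at most $2^{k+k_0}$ entries, each at most $2^{-(k+k_0)s}a_J$. Hence $\|a'\|_*\le\|a\|_*$, and

$$\rho(\sigma)\ge\|a'\|_w^2\ge c\sum_J|J|\eta_J^2\ge c\lambda^{-2s}\|a\wedge\lambda^s\delta(\lambda)\|_w^2 .$$

Take the supremum over $a$.

(c) We have $\bar N_J(A\eta)\ge N_J(\eta)-k$, so $\bar\delta(1)\le A\delta(1+k)$. Apply (a) and (b). ∎

We record one consequence. A constant sequence $\zeta_0$ has $\Phi(\zeta_0)^2\le\sum_j\zeta_0L2^{-j(s-1/p)}\le CL\zeta_0$. By (a), for every profile,

$$\Phi(\zeta_0)^2\le C\rho(\sigma)\qquad\text{if }\zeta_0\le CLn^{-2r-1}. \tag{7}$$

### 5.2 Proof of Theorem 1

**Lemma 3** *In (a) and (b), $C$ may depend on $A$.*

*(a) Suppose that $\|u\|_\infty\le AL$, $\|b\|_*\le AL$, and $\|u\|_J\le b_J+d_J$ for all $J$. Then $\|u\|_2\le C\Phi(d)$.*

*(b) Given any polynomials $\hat P_J$, define $d(g)$ by (4), and let $\hat f$ minimize $\Phi(d(g))$ over $F$. Then $\|\hat f-f\|_2\le C\Phi(d(f))$ for all $f\in F$.*

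*(c) If $p,q\ge2$ and $d$ is random, then $E\Phi(d)^2\le\Phi\big((Ed^2)^{1/2}\big)^2$.*

*Proof.* (a) Put $a_{[0,1)}=AL$. For any other $J$, let $a_J$ be the value of $b$ at the parent of $J$. Then $\|a\|_*\le CL$.

Given $x$, take the largest $J\ni x$ with $b_J\le d_J$. The hypothesis on $J$ and on its parent gives $|u(x)|\le2(a_J\wedge d_J)$. If there is no such $J$, then $u(x)=0$, because $b_J\to0$ as $|J|\to0$. In both cases $u(x)^2\le4\sum_{J\ni x}(a_J\wedge d_J)^2$. Integrate over $x$.

(b) The criterion is jointly continuous in $g$ and the $\hat P_J$, so a measurable minimizer exists by (B1). Apply (a) to $u=\hat f-f$, with $b=Ab(f)+Ab(\hat f)$ and $d=d(f)+d(\hat f)$. By minimality, $\Phi(d)\le2\Phi(d(f))$.

(c) The supremum defining $\Phi$ can be restricted to a countable set, so there is a measurable near-maximizer $a$. Since $p,q\ge2$, Minkowski's inequality gives $(Ea^2)^{1/2}\in\Theta$. Finally, $E\min(a_J^2,d_J^2)\le\min(Ea_J^2,Ed_J^2)$. ∎

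For the lower bound in Theorem 1, take a finitely supported $a\in\Theta$. The functions $\sum_J\pm(a_J\wedge\mu(J)^{-1/2})\psi_J$ lie in $F$. Changing one sign gives Kullback–Leibler divergence at most $2$. Orthogonality and Assouad's lemma (Tsybakov, 2009, Chapter 2) give $R^*\ge c\|a\wedge\mu^{-1/2}\|_w^2$. Take the supremum over $a$.

For the upper bound, let $\operatorname{ave}_I$ be the average over $t_i\in I$ with weights proportional to $\sigma_i^{-2}$. If some of these variances vanish, use only those points. Let $\xi_J$ be the maximum of $|\operatorname{ave}_I(\sigma z)|$ over the pieces $I$ of $J$, with $\xi_J=\infty$ if some piece has no design point.

When $\xi_J$ is finite, choose $\hat P_J$ to minimize $\max_I|\operatorname{ave}_I(y-P)|$; otherwise put $\hat P_J=0$. Comparison with the best approximation of $f$, together with (3), gives $\|\hat P_J-f\|_J\le5b_J(f)+4\xi_J$. By Lemma 3(b) with $A=5$,

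$$R^*(F,\sigma)\le CE\Phi(\xi)^2\qquad\text{for all }p,q. \tag{8}$$

By (6), $E\xi_J^2\le2^{k_0}\delta_J(1)^2$. For $p,q\ge2$, Lemmas 3(c) and 1(b) finish the proof. ∎

### 5.3 Proof of Lemma 2

Scale so that $\Delta=1$, and hence $\eta\le1/D_0$. Let $\tau_i$ be the standard deviations, with $\tau_1=\tau$. Put

$$W=\log|X+v|-\log(\eta\vee|X+w|).$$

We must bound $Ee^{-\gamma W}$. We choose first a small $\epsilon\le1/2$, then $D_0\ge1/\epsilon$, and then $\gamma_0\le1/4$.

**Case $\tau\le\epsilon$.** Outside $[-1/8,1/8]$, centered normal densities are bounded uniformly in the variance. Hence $E|X_1+v_1|^{-1/2}\le C$. By Cauchy–Schwarz, for small $\epsilon$,

$$Ee^{-W/4}\le C(\eta\vee\tau)^{1/4}\le(\eta\vee\tau)^{1/8}.$$

Jensen's inequality gives $Ee^{-\gamma W}\le(\eta\vee\tau)^{\gamma/2}$. Since $t^2\log(1/t)$ increases on $(0,1/2]$,

$$\log\frac1{\eta\vee\tau}\ge\min(1,\eta^2/\tau^2)\log\frac1\eta .$$

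This proves the lemma in this case.

**Case $\tau>\epsilon$.** Constants may now depend on $\epsilon$. Since $\eta^2\log(1/\eta)\le1$, it suffices to prove

$$Ee^{-\gamma W}\le\exp(1/n-c\gamma/\tau^2). \tag{9}$$

Put $\alpha_i(u)=(1+2u\tau_i^2)^{-1}$, and define

$$M(u)=Ee^{-u|X|^2}=\prod_i\alpha_i(u)^{1/2},\qquad V=\int_0^1M\,du,\qquad V_1=\int_0^1M\sum_i\alpha_i\,du .$$

Integrating $2(uM)'=(2-m+\sum_i\alpha_i)M$ gives

$$V_1=(m-2)V+2M(1). \tag{10}$$

This identity is the source of the number three, and it does not require equal variances. We also use

$$M(u)\le Cu^{-1/2}M(1)\quad(u\ge1),\qquad \Pr(|X+z|\le t)\le CtM(1)\quad(t\le12,\ z\in\mathbb R^m). \tag{11}$$

The first bound comes from the factor $\alpha_1^{1/2}$. For the second, the first coordinate contributes at most $t/\tau\le Ct\,\alpha_1(1)^{1/2}$. Each other coordinate contributes at most $\min(1,12/\tau_i)\le C\alpha_i(1)^{1/2}$.

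*The mean of $W$.* We have $Ee^{-u|X+z|^2}=M(u)\exp(-u\sum_i\alpha_iz_i^2)$. Frullani's integral therefore gives

$$H(z):=E\log|X+z|-E\log|X|=\frac12\int_0^\infty M(u)\Big(1-e^{-u\sum_i\alpha_iz_i^2}\Big)\frac{du}u .$$

Restricting to $u\le1$ and using $v_i^2\ge1/16$ gives $H(v)\ge cV_1$. By (11),

$$H(w)\le2\eta^2V_1+CM(1)\int_1^\infty u^{-3/2}\min(1,u\eta^2)\,du\le2\eta^2V_1+C\eta M(1).$$

Also by (11),

$$E\log_+\frac{\eta}{|X+w|}=\int_0^\eta\Pr(|X+w|\le t)\frac{dt}t\le C\eta M(1).$$

Now $EW$ equals $H(v)$ minus these two quantities, and $M(1)\le V_1/2$. For large $D_0$ it follows that $EW\ge cV_1$.

*The remainder.* We claim that $E[W^2e^{|W|/4}]\le CV$. Note that $|v|,|w|\le4$.

On $\{|X|\ge8\}$ we have $|W|\le C/|X|$. This event contributes at most $CV$, since $V=E[(1-e^{-|X|^2})/|X|^2]$.

On $\{|X|<8\}$, both $|X+v|$ and $|X+w|$ are at most $12$, and

$$W^2e^{|W|/4}\le Ce^{|W|/2}\le C\big(|X+v|^{-1/2}+|X+w|^{-1/2}\big).$$

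By (11), this event contributes at most $CM(1)\le CV$. The claim follows, and Taylor's theorem gives

$$Ee^{-\gamma W}\le1-c\gamma V_1+C\gamma^2V. \tag{12}$$

If $m=3$, then $V_1\ge V$ by (10). Also $V\ge c/\tau^2$, by integrating over $u\le\epsilon^2/\tau^2$. Thus (9) holds for small $\gamma_0$.

If $m=2$, then $V_1=2M(1)\ge c/\tau^2$, and $M(u)\le M(1)\min(1/u,1+2\tau^2)$ for $u\le1$. For $\tau\le n$ this gives $V\le CV_1\log n$, and (9) follows from $\gamma=\gamma_0/\log n$. For $\tau>n$ we have $V\le\int_0^1(2u\tau^2)^{-1/2}du\le2/n$. The right side of (12) is then at most $e^{1/(2n)}$ for small $\gamma_0$, which again gives (9). ∎

### 5.4 Proof of Theorem 2

We begin with two facts that hold for both kinds of candidates. Write $b_J=b_J(f)$, and let $b_J^\sharp$ be the maximum of $b_I$ over the $K$ cells $I$ of $J$. Call $h$ *accurate* if $\|f-Q\|_J\le2\eta$.

First, accurate candidates exist. The best polynomial approximation of $f$ has norm at most $2U$. So for each grid value $\zeta\ge b_J$ there is an accurate plain candidate. If also $\zeta/\kappa\ge b_J^\sharp$, the best cellwise approximation lies within $3\zeta$ of that candidate's polynomial. There is then an accurate refined candidate with $\eta=\zeta/\kappa$.

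Second, if $h$ is accurate and $h'$ is a rival at distance $\Delta$, then

$$ET(h,h')\le3\,(\zeta'/\zeta)^{r+1}(\Delta/\eta)^{-c_1(\bar N_J(\eta)-4)_+/\Lambda} \tag{13}$$

for an absolute $c_1>0$.

To see this, note that $\|f-P\|_J+\|P'-Q'\|_J\le5\zeta+3\zeta'\le\Delta/4$. Hence $\Delta/4\le|f-Q'|\le2\Delta$ on the piece $I$, and Lemma 2 applies to each block. The blocks fall into $m$ families of disjoint blocks. Use Hölder's inequality across the families and independence within each.

It remains to count the information. Each index $i$ lies in a block whose largest standard deviation is $\sigma_i^{(m)}$. For all but at most four of the indices in $I$, that block lies in $I$. A block serves at most three indices. Therefore

$$\sum_B\min\big(1,\eta^2/\max_{l\in B}\sigma_l^2\big)\ge(\bar N_J(\eta)-4)_+/3,$$

which proves (13).

**The local error.** Now use plain candidates and $\theta=1$. Put $\lambda_0=2(r+4+4c_1)/c_1$ and

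$$\omega_J=\max\{b_J,\ \bar\delta_J(\lambda_0\Lambda),\ \zeta_0\}.$$

We claim that there are random variables $Z_J\ge0$ with

$$\|\hat P_J-f\|_J\le(A+Z_J)\,\omega_J,\qquad EZ_J^2\le C\exp\{-c_1\bar N_J(b_J)/(2\Lambda)\}. \tag{14}$$

If $\omega_J>U$, take $Z_J=0$, since the error is at most $3U$. Otherwise take an accurate $h$ with $\omega_J\le\zeta<2\omega_J$, and put $N=\bar N_J(\zeta)\ge\lambda_0\Lambda$.

Consider the rivals with $x\zeta<\Delta\le2x\zeta$. They have $\zeta'\le2x\zeta$, and by a volume comparison there are at most $(6x\zeta/\zeta')^r$ of them for each $\zeta'$. Their weights $(\zeta'/\zeta)^{r+1}$ therefore sum to at most $Cx^{r+1}$. By Markov's inequality and (13), for $x\ge D_0$,

$$\Pr(D(h)>x\zeta)\le C\sum_{k\ge0}(2^kx)^{r+1-c_1(N-4)/\Lambda}\le Cx^{-3}e^{-c_1N/(2\Lambda)}.$$

Moreover, $\|\hat P_J-P\|_J\le\max\{D(h),D(\hat h)\}=D(h)$. This is immediate if $h$ and $\hat h$ are not rivals. If they are rivals, it holds because one of $T(h,\hat h)$ and $T(\hat h,h)$ is at least one. So (14) holds with $Z_J=2(D(h)/\zeta-D_0)$.

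**The global error.** By (4) and (14),

$$\big(Ed_J(f)^2\big)^{1/2}\le C\{\bar\delta_J(\lambda_0\Lambda)+\zeta_0+b_J'\},\qquad b'_J=b_J\exp\{-c_1\bar N_J(b_J)/(4\Lambda)\}.$$

This also holds for $|J|<1/n$, where $\bar\delta_J=\infty$.

If $(k-1)\Lambda\le\bar N_J(b_J)<k\Lambda$, then $b_J\le\bar\delta_J(k\Lambda)$. Hence, by (B2) and Lemma 1(b),

$$\Phi(b')\le\|b'\|_w\le C\sum_{k\ge1}e^{-c_1k/4}\|b\wedge\bar\delta(k\Lambda)\|_w\le C\sum_{k\ge1}e^{-c_1k/4}(k\Lambda)^s\bar\rho^{1/2}\le C\Lambda^s\bar\rho^{1/2}.$$

Lemma 1(b) and (7) give the same bound for $\Phi(\bar\delta(\lambda_0\Lambda))$ and $\Phi(\zeta_0)$. By Lemma 3(b) and (c),

$$E\|\hat f_m-f\|_2^2\le C\Lambda^{2s}\rho(\sigma^{(m)}).$$

The lower bound in Theorem 1 completes the proof. ∎

### 5.5 Proof of Theorem 3

Here $\Lambda=1$ and $\zeta_0=n^{-2r-2}$. Each pair $(P,\zeta)$ has at most $K(9K)^{rK}\le Cn$ refinements. For any $h$, the weights $(\zeta'/\zeta)^{r+1}$ of all candidates therefore sum to at most

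$$Cn(U/\zeta_0)^{r+1}=C\theta n^{-2r-6}. \tag{15}$$

**The threshold covers the error.** Take an accurate $h$ with $\eta=\zeta\le2\max(b_J,\zeta_0)$. By (13) and (15), all its rivals have $T(h,h')\le\theta$, except with probability $Cn^{-2r-6}$.

On this event, if $\hat h$ is a rival of $h$, then $T(\hat h,h)\ge1/\theta$, and so $\|\hat P_J-P\|_J\le\hat D_J$. If it is not a rival, this distance is at most $\max(\hat D_J,D_0\zeta)$. In either case

$$\|\hat P_J-f\|_J\le\hat D_J+C(b_J+\zeta_0). \tag{16}$$

**The threshold is small.** Fix $\kappa\in\{1,2,4,\dots,K\}$, and put $\lambda=C_1\log n/\log(2\kappa)$. Since $2\kappa\le n$, we have $\lambda\ge C_1$. We claim that, except with probability $Cn^{-2r-6}$,

$$\hat D_J\le2D_0\,\omega,\qquad\omega=\max\{b_J,\ \kappa b_J^\sharp,\ \kappa\bar\delta_J(\lambda),\ \zeta_0\}. \tag{17}$$

This is clear if $\omega>U$, since always $\hat D_J\le D_0U$. Otherwise take an accurate $h$ with $\omega\le\zeta<2\omega$ and $\eta=\zeta/\kappa$. Then $\bar N_J(\eta)\ge\lambda$, and every rival has $\Delta/\eta\ge2\kappa$.

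By (13) and (15), the probability that some rival has $T(h,h')\ge1/\theta$ is at most

$$C\theta^2n^{-2r-6}(2\kappa)^{-c_1(\lambda-4)}\le Cn^{-2r-6},$$

provided $C_1=C_1(r)$ is large. Outside this event, $\hat D_J\le D(h)=D_0\zeta$, which proves (17).

**Shrinkage.** With probability at least $1-Cn^{-2r-5}$, (16) and (17) hold for all $|J|\ge1/n$. We work on this event.

The value $g_j(x)$ is the projection of $g_{j-1}(x)$ onto the interval $\hat P_J(x)\pm\hat D_J$. By (16), this interval lies within distance $C(b_J+\zeta_0)$ of $f(x)$. Therefore both of the following hold:

$$|g_j(x)-f(x)|\le2\hat D_J+C(b_J+\zeta_0),$$

$$|g_j(x)-f(x)|\le\max\{|g_{j-1}(x)-f(x)|,\ C(b_J+\zeta_0)\}.$$

Use the first bound at the level of $J$ and the second at all finer levels, where $b$ is no larger. This gives

$$\|\tilde f-f\|_J\le C\{b_J+\kappa b_J^\sharp+\kappa\bar\delta_J(\lambda)+\zeta_0\}. \tag{18}$$

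For $|J|<1/n$ the right side is infinite, so (18) holds for all $J$. Taking $\kappa=1$ proves (a).

For (b), let $\kappa$ be the largest power of two not exceeding $K^{\min(1,s-1/p)}$. This choice enters only the analysis. It gives

$$\lambda\le C\log n/\log\log n,\qquad \kappa\le K^s\le C\lambda^s .$$

A shift of levels shows that $\|b^\sharp\|_*\le K^{-(s-1/p)}\|b\|_*$, so $\|b+\kappa b^\sharp\|_*\le CL$. The second projection bound, used at every level, gives $\|\tilde f-f\|_\infty\le CL$. By Lemma 3(a), (18), Lemma 1(b) and (7),

$$\|\tilde f-f\|_2^2\le C\Phi\big(\lambda^s\bar\delta(\lambda)+\zeta_0\big)^2\le C\lambda^{2s}\bar\rho .$$

Finally, $g_j(x)$ always lies between $g_{j-1}(x)$ and $\hat P_J(x)$, so $|\tilde f|\le2n$. The exceptional event thus adds at most $Cn^{-2r-3}$ to the risk. This is at most $C\bar\rho$, by Lemma 1(a) and $L\ge1/n$. Theorem 1 completes the proof. ∎

For Remark 3, note that $\sigma_i\le1$ implies $\bar\delta_J(C\log n)^2\le C'\log n/(n|J|)$ whenever $n|J|\ge C'\log n$. Apply Lemma 3(a) to part (a) of the theorem, and sum (5) over the levels.

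### 5.6 Proof of Theorem 4

The classes $\mathcal S_m$ decrease in $m$, so we may take $m$ to be a power of two. Partition the indices into consecutive blocks of length $m$; only these blocks are used below. Every profile we construct is constant on each of them, and so belongs to $\mathcal S_m$.

**Part (a).** Give the blocks independent copies of a random standard deviation $\tau$. Let $g$ be the resulting density of the noise in one block, and let $\mathcal I=\int|\nabla g|^2/g$. Suppose that, for some $1\le G\le n^{1/6}$,

$$E\tau^{-2}\ge G\,\mathcal I,\qquad \tau^{-2}\le\sqrt n\,E\tau^{-2}\ \text{ almost surely}. \tag{19}$$

We show that $\Pi_m\ge cG^{2s/(2s+1)}$. The conditions are scale invariant, so we rescale $\tau$ to make $n\mathcal I=1$.

By Chernoff's bound, with probability tending to one, $\mu(J)\ge G|J|/2$ for all $|J|\ge1/G$. For such profiles, Theorem 1 and (5) give

$$R^*(F,\sigma)\le C\sum_j\min(2^{-2js},2^j/G)\le CG^{-2s/(2s+1)}.$$

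On the other hand, $\int(\sqrt{g(\cdot-v)}-\sqrt g)^2\le|v|^2\mathcal I/4$. After mixing over $\sigma$, the laws of the data under $f=0$ and $f=\psi$ have squared Hellinger distance at most $1/4$. Their total variation distance is thus at most $1/2$. It follows that every estimator has $R(\hat f,F,\sigma)\ge c$ for one of the profiles above. This proves the bound on $\Pi_m$, and it remains to arrange (19).

For $m=2$, let $k_1=\lfloor\frac14\log_2n\rfloor$. Take $\tau=2^{-k}$ with probability proportional to $k4^{-k}$, for $1\le k\le k_1$. Then $E\tau^{-2}\asymp k_1^2$ and $\tau^{-2}\le\sqrt n$. Up to a factor bounded above and below,

$$g(x)=\sum_{k\le k_1}k\exp(-4^k|x|^2/2).$$

On the annulus $2^{-j-1}<|x|\le2^{-j}$, with $1\le j<k_1$, we have $g\ge cj^2$ and $|\nabla g|\le Cj2^j$. The same bounds hold with $j=k_1$ on the disc $|x|\le2^{-k_1}$. For $|x|>1/2$ we have $g\ge ce^{-2|x|^2}$ and $|\nabla g|\le C|x|e^{-2|x|^2}$. Each region contributes $O(1)$ to $\mathcal I$. So $\mathcal I\le Ck_1$, and (19) holds with $G=c\log n$.

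For $m=1$, put $\epsilon=n^{-1/3}$. Take $\tau=\epsilon$ with probability $\epsilon^{3/2}$, and $\tau=1$ otherwise. Bounding $g$ below by half the standard normal density gives $\mathcal I\le C(1+\epsilon^3\epsilon^{-3})\le C$. Since $E\tau^{-2}\ge n^{1/6}$, (19) holds with $G=cn^{1/6}$.

**Part (b).** Fix a small $\epsilon$, and then a large $k\ge m\epsilon^{-4}$, with $1/\epsilon$ and $k$ powers of two. Put $\ell=k/n$ and $a_0=\ell^{s-1/p}$. Call every second dyadic interval of length $\ell$ a *window*, and set $\sigma_i=0$ outside the windows.

Choose a window $J_*$ uniformly at random. Let $f=a_0\psi_{J_*}$, and set $\sigma_i=a_0$ on $J_*$. Cut each window into $1/\epsilon$ equal segments. In every segment outside $J_*$, choose one block uniformly and independently, and give it standard deviation $\epsilon a_0/\sqrt{\log n}$. All remaining points in the windows get $\sigma_i=a_0$.

We bound the oracle's risk by (8). If $|J|>2^{k_0}\ell$, every piece contains a noiseless point, so $\xi_J=0$. Let $\xi_*$ be the maximum of $\xi_J$ over $2^{k_0}\epsilon\ell\le|J|\le2^{k_0}\ell$.

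At most $2/\epsilon$ of the pieces involved lie in $J_*$, and their noise averages have variance at most $a_0^2/(\epsilon k)$. The others number at most $2n$ and have variance at most $\epsilon^2a_0^2/\log n$. Hence $E\xi_*^2\le C\epsilon^2a_0^2$. Use the second bound in (5) on these levels and the third on the finer levels. For every profile in the construction,

$$R^*(F,\sigma)\le C\ell^{sp}(\epsilon a_0)^{2-p}+C(\epsilon\ell)^{2s+1-2/p}\le C\epsilon^{2-p}\ell a_0^2. \tag{20}$$

We next show that $J_*$ cannot be located without knowing $\sigma$. Divide the data by $a_0$. Let $g_1$ be the density of the observations in $J_*$, and $g_0$ the mixture density in any other window. Let $\mathcal E\subset\mathbb R^k$ be the set where all $|x_i|\le k$ and each segment contains a block on which all $x_i^2\le\epsilon^3/m$.

For $k$ large in terms of $\epsilon$ and $m$, we have $\int_{\mathcal E}g_1\ge1/2$ for every $n$. On $\mathcal E$, the mixture component that selects those blocks shows that $g_0\ge c'n^{-1/2}$. Hence $g_1/g_0\le C'\sqrt n$ on $\mathcal E$. Here $c'$ and $C'$ depend on $k,\epsilon,m$.

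Under $g_0$, the variable $1_{\mathcal E}\,g_1/g_0$ has mean at least $1/2$ and variance at most $C'\sqrt n$. There are $n/(2k)$ windows. By Chebyshev's inequality, the ratios $g_1/g_0$ of the windows other than $J_*$ sum to at least $n/(8k)$, with probability tending to one.

The posterior probability of a window is proportional to its ratio. So with probability at least $1/2-o(1)$, the true window has posterior probability $O(n^{-1/2})$. Any rule for identifying $J_*$ therefore succeeds with probability at most $1/2+o(1)$.

The possible signals are orthogonal, with squared norm $c\ell a_0^2$. Thus every estimator has risk at least $c\ell a_0^2$ for some signal and profile in the construction, with $c$ independent of $\epsilon$ and $k$. By (20), $\liminf_n\Pi_m\ge c\epsilon^{p-2}$. Let $\epsilon\to0$.

**Part (c).** We use a two-point argument of the kind introduced by Lepski (1990). Take a dyadic interval $J_*$ of length $\ell\asymp n^{-s/(2s+1)}$, and put $a_0=\ell^{s-1/p}$. Cut $J_*$ into $G$ equal segments, where $G$ is the largest power of two not exceeding $c_2\log n/\log\log n$. Mark the first block of each segment.

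Define two profiles. Both vanish outside $J_*$ and equal $a_0\sqrt n$ at the unmarked points of $J_*$. At the marked points, $\sigma^0=a_0$ and $\sigma^1=a_0G^{-s}$.

An interval of length at least $1/n$ contributes to $\rho$ only if it lies in $J_*$. By Hölder's inequality, the intervals of length $t$ in $J_*$ contribute at most $\ell^{1-2/p}t^{2s}$. Intervals shorter than $1/n$ contribute $O(n^{-2s})$ in total, which is negligible by the choice of $\ell$. The same statements hold with $s_1$ in place of $s$. By Theorem 1,

$$R^*(F_1,\sigma^0)\le C\ell^{2s_1+1-2/p}\le Cn^{-2\beta}\ell a_0^2 .$$

Under $\sigma^1$, an interval in $J_*$ of length $t\ge\ell/G$ has $1/\mu(J)\le a_0^2G^{-2s}\ell/(tG)$. Use this bound for $t\ge\ell/G$ and the previous one for $t<\ell/G$. Summing over the levels gives

$$R^*(F,\sigma^1)\le CG^{-2s}\ell a_0^2. \tag{21}$$

Let $\mathbb P_0$ be the law of the data under $(0,\sigma^0)$, and $\mathbb P_1$ the law under $(f_1,\sigma^1)$, where $f_1=a_0\psi_{J_*}$. Then

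$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12+mG(s\log G+\tfrac12)\le Cc_2\log n$$

for large $n$.

Let $\mathcal E=\{\|\hat f\|_2\ge\|f_1\|_2/2\}$. The assumption on $\hat f$ and Markov's inequality give $\mathbb P_0(\mathcal E)\le Cn^{-\beta}$. By the data-processing inequality, for small $c_2$ and large $n$,

$$\mathbb P_1(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal E))}\le\frac12 .$$

Therefore $R(\hat f,F,\sigma^1)\ge\|f_1\|_2^2/8=c\ell a_0^2$. Comparison with (21) proves (c). ∎
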